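# Semiparametric Analysis of Disease Onset and a Terminal Event Without a Model for the Diagnoses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for event times observed through inaccurate diagnoses rely on a model for the errors, typically known sensitivity and specificity with independence across visits. We show that a time-varying external exposure can replace this model, provided that it affects the diagnoses only through the disease. We study proportional hazards models for onset and death that share a frailty with unknown distribution and finite mean. The diagnostic record may be any unknown random function of the onset time and of latent traits. Suppose that the exposure affects both hazards, takes enough values (three, if it is scalar), and can change at a time $t$ in a way that influences the record. Then the hazard ratios, the frailty distribution and the absolute risk of disease by $t$ are identified. For time-fixed or binary exposures, the hazard ratio for disease is not identified. For stepwise exposures with a joint density and complete mortality follow-up, we construct asymptotically normal root-$n$ estimators. If the exposure can switch arbitrarily fast within an open set, the hazard ratios remain identified, among models with an informative record, even when the disease causes death and there is no frailty structure.

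**Keywords:** Cox proportional hazards model; Interval censoring; Misclassification; Identifiability; Terminal event.

## 1. Introduction

The onset of a chronic disease is usually inferred from occasional diagnoses, some of which are wrong. Likelihood methods for such data describe the errors by a sensitivity and a specificity, and treat repeated diagnoses as independent given the true onset time (Balasubramanian and Lagakos, 2003; Meier, Richardson and Hughes, 2003; Gu, Ma and Balasubramanian, 2015). Deng, Zeng and Wang (2026) added a terminal event, linked to the disease by a normal random effect. They obtained efficient estimators when accuracy is known and constant, errors are independent, visits are noninformative and autopsies are performed at random.

These assumptions are hard to defend. Accuracy changes with the stage of disease, a subject misdiagnosed once tends to be misdiagnosed again, and symptoms prompt visits. Estimating the two accuracy parameters does not remove the difficulty, because latent class analyses are sensitive to the assumed dependence among errors (Albert and Dodd, 2004). It is therefore natural to ask what can be learned with no error model at all.

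The closest earlier answer is due to Abrevaya and Hausman (1999). For time-fixed covariates and mismeasured durations satisfying a stochastic ordering condition, they estimated the regression coefficients up to scale. This gives neither hazard ratios nor absolute risks. Time-varying covariates are known to help identify frailty models (Heckman and Taber, 1994; Brinch, 2007; Hausman and Woutersen, 2014), but that work takes event status to be correctly observed.

We show that hazard ratios and absolute risks can be recovered from a diagnostic process that is unrestricted, except that the exposure does not act on it directly. Two facts drive the result. First, a change of exposure after time $t$ can alter the onset time only in subjects who are still free of disease. Its effect on any record is therefore attenuated by the probability of having remained free of disease. Second, under a shared frailty, death produces the same attenuation. Since death is observed without error, it supplies a scale on which the disease hazard can be measured.

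We prove identification under a support condition on the exposure and show that it fails for time-fixed and binary exposures. We then construct root-$n$ estimators for continuously distributed stepwise exposures. Finally, under a stronger support condition, we identify the hazard ratios in a general illness–death model. The paper is theoretical and contains no simulations or new data analysis.

## 2. Motivating Application

Deng, Zeng and Wang (2026) analyzed 759 participants in the Alzheimer's Disease Neuroimaging Initiative. They took sensitivity $p=0.83$ and specificity $q=0.55$ from earlier studies. Under their model, every diagnosis is then positive with probability at least $\min(p,1-q)=0.45$, whatever the incidence of disease. They report that 11.7% of the diagnoses were positive, with 5.8 visits per participant on average. The published accuracy values thus do not describe this cohort, which motivates methods that do not require them.

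## 3. Method

### 3.1 Models and observed data

Let $X(\cdot)$ be an observed external exposure path in $\mathbb R^d$. Let $U$ be a latent variable, independent of $X$, with values in an arbitrary space, and let $Z=Z(U)>0$ be the frailty. Given $(X,U)$, the onset time $T$ and the death time $D$ are independent with cumulative hazards $ZA_u(X)$ and $ZB_u(X)$, where

$$
A_u(x)=\int_0^u e^{\beta^\top x(v)}\,d\Lambda(v),\qquad B_u(x)=\int_0^u e^{\gamma^\top x(v)}\,dV(v). \tag{1}
$$

Vital status is followed until time $\tau$. Fix a landmark $s<\tau$. For subjects alive at $s$, we observe the record $R$ of visits and diagnoses up to $s$. Our only modeling assumption about it is

$$
R=r(T,U)\quad\text{for an unknown measurable function } r. \tag{2}
$$

The data are $n$ independent copies of $O$, which consists of $X$, $D\wedge\tau$ and, if $D>s$, the record $R$.

Because $U$ can contain any amount of noise, (2) allows:

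- accuracy that varies with time, disease duration and frailty;
- arbitrary dependence among errors;
- visits and clinic dropout driven by the disease or by earlier results.

The visit-based model of Deng, Zeng and Wang is a special case, with lognormal $Z$, when the schedule does not depend on $X$.

Baseline covariates are suppressed. The identification results hold conditionally on them, and the estimators apply within discrete strata. Such covariates may affect $\Lambda$, $V$, $U$ and $r$ arbitrarily.

The rescaling $(Z,\Lambda,V)\mapsto(Z/c,c\Lambda,cV)$ changes no probability, and identification is always understood up to it. We write $L(b)=Ee^{-Zb}$.

### 3.2 A depletion identity

Let $\xi$ be a bounded function of $R$, such as the last diagnosis, and define

$$
G(x,b)=E(\xi e^{-Zb}\mid X=x),\qquad b\ge0 .
$$

For a given time $t$, let $x^-$ and $x^+$ be the restrictions of a path $x$ to $[0,t]$ and $(t,\infty)$.

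**Lemma 1.** *For $s\le y\le\tau$,*

$$
G\{x,B_y(x)\}=E\{\xi I(D>y)\mid X=x\}. \tag{3}
$$

*Moreover,*

$$
G(x,b)=\Phi(x^-,b)+\Psi\{A_t(x)+b,\;x^+\}, \tag{4}
$$

*where the two terms are the contributions of $\{T\le t\}$ and $\{T>t\}$, and $\Psi(c,x^+)=E\{e^{-Zc}H(x^+,U)\}$ for a bounded function $H$.*

A contrast between two future exposures eliminates $\Phi$. What remains depends on the past only through a shift in $b$, and the shift is the cumulative disease hazard.

As an illustration, take $Z=1$ and ignore death. Let a scalar exposure equal $k\in\{0,1,2\}$ up to $t$, and either $0$ or $2$ afterwards. Let $\Delta_k$ be the difference in the mean of $\xi$ between the two later exposures. By (4), $\Delta_k$ is proportional to $\exp\{-\Lambda(t)e^{k\beta}\}$. Hence, if $\Delta_0\ne0$,

$$
e^{\beta}=\frac{\log(\Delta_1/\Delta_2)}{\log(\Delta_0/\Delta_1)},\qquad \Lambda(t)=\frac{\log(\Delta_0/\Delta_1)}{e^\beta-1}. \tag{5}
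$$

One diagnosis per subject suffices, and its accuracy does not appear.

### 3.3 Estimation

For estimation we use a *step design*: $X(u)=X_j$ on $(t_{j-1},t_j]$, where $0=t_0<t_1<\cdots<t_J=\infty$. A path is then a vector $x=(x_1,\ldots,x_J)\in\mathbb R^{dJ}$. Fix $1\le m<J$ with $t_m<s$, take $t=t_m$, and normalize $V(t_1)=1$. Put

$$
\lambda_j=\Lambda(t_j)-\Lambda(t_{j-1}),\qquad v_j(y)=V(y\wedge t_j)-V(y\wedge t_{j-1}).
$$

The target is $\theta=(\beta,\lambda_1,\ldots,\lambda_m)$.

Let $\nabla_j$ and $\nabla_+$ denote gradients in $x_j$ and $x^+=(x_{m+1},\ldots,x_J)$. By (4), the true $\theta$ satisfies

$$
\mathcal D_\theta G:=\Big(\nabla_j\nabla_+^\top G-\lambda_je^{\beta^\top x_j}\beta\,\partial_b\nabla_+^\top G\Big)_{j\le m}=0 . \tag{6}
$$

Similarly, $S_y(x)=P(D>y\mid X=x)=L\{B_y(x)\}$ satisfies

$$
\nabla_jS_y=v_j(y)\,e^{\gamma^\top(x_j-x_1)}\,\nabla_1S_y,\qquad t_1\le y\le\tau. \tag{7}
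$$

The coefficients of these equations involve neither $r$ nor the law of $U$. We integrate the equations against test functions, so that no derivative has to be estimated.

*Step 1: weights.* Let $K\subset\mathbb R^{dJ}$ be a closed box with nonempty interior. Let $\mathcal H$ be a Sobolev Hilbert space on $K$ of order greater than $dJ/2$. Choose $\hat w$ to minimize

$$
\mathcal J(w)=\frac1n\sum_i w_i^2+n\,\mathcal I(w)^2,\qquad
\mathcal I(w)=\sup_{\|h\|_{\mathcal H}\le1}\Big|\frac1n\sum_iw_ih(X_i)-\int_Kh\Big|,
$$

with $w_i=0$ when $X_i\notin K$. These are minimax linear weights of the type studied by Hirshberg, Maleki and Zubizarreta (2019). We estimate

$$
Qf=\int_KE\{f(O)\mid X=x\}\,dx\quad\text{by}\quad \hat Qf=\frac1n\sum_i\hat w_if(O_i).
$$

*Step 2: mortality.* Let $\varphi_0\ge0$ be a nonzero smooth function with compact support in the interior of $K$. Define

$$
N(v,\gamma;\alpha)=\int\varphi_0(x)e^{\alpha^\top x}\big\{\nabla_2S_\tau-ve^{\gamma^\top(x_2-x_1)}\nabla_1S_\tau\big\}\,dx .
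$$

Integration by parts writes $N$ as $Q\{k(X)I(D>\tau)\}$ for a known smooth function $k$ depending on $(v,\gamma,\alpha)$. Replace $Q$ by $\hat Q$ to obtain $\hat N$, and let $(\hat v,\hat\gamma)$ minimize $\int_{|\alpha|\le1}|\hat N|^2d\alpha$.

With $e_j(x;\gamma)=\gamma^\top\nabla_j\{\varphi_0(x)e^{-\gamma^\top x_j}\}$, set, for $t_1\le y\le\tau$,

$$
\hat v_j(y)=\frac{\hat Q\{e_j(X;\hat\gamma)I(D>y)\}}{\hat Q\{e_1(X;\hat\gamma)I(D>y)\}},\qquad \hat B_y(x)=\sum_j\hat v_j(y)e^{\hat\gamma^\top x_j}.
$$

The use of derivative ratios follows Horowitz (1996), and that of exponential test functions follows Bierens (1990).

*Step 3: disease.* Let $\varphi_1\ge0$ be a nonzero smooth function with compact support in $(0,1)$. Put

$$
\varphi(x,b)=\varphi_0(x)\,\varphi_1\Big\{\frac{b-B_s(x)}{B_\tau(x)-B_s(x)}\Big\}.
$$

Let $k_{\theta,\alpha}$ be the formal adjoint of $\mathcal D_\theta$ applied, entry by entry, to $\varphi(x,b)e^{\alpha^\top(x,b)}$. Write $Y=(D\vee t_1)\wedge\tau$ and $\xi^\circ=\xi I(D>s)$. Integration by parts and (3) give

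$$
M(\theta;\alpha):=\iint\varphi\, e^{\alpha^\top(x,b)}\,\mathcal D_\theta G\,db\,dx
=Q\Big\{\xi^\circ\int_0^{B_Y(X)}k_{\theta,\alpha}(X,b)\,db\Big\}. \tag{8}
$$

On the right, replace $Q$ by $\hat Q$ and $B$ by $\hat B$, including inside $\varphi$, to obtain $\hat M$. The estimator $\hat\theta$ minimizes $\int_{|\alpha|\le1}|\hat M(\theta;\alpha)|^2d\alpha$.

### 3.4 Extensions beyond the shared frailty

*Separate frailties.* Suppose that death has its own frailty $Z'(U)>0$, related to $Z$ in any way. Define $G$ and $L$ using $Z'$. Then (3) and (7) still hold, and the second term in (4) becomes $E\{e^{-ZA_t(x)-Z'b}H(x^+,U)\}$. If $m\ge2$, we replace (6) by

$$
\mathcal D_\theta G:=\nabla_2\nabla_+^\top G-\rho\, e^{\beta^\top(x_2-x_1)}\nabla_1\nabla_+^\top G=0, \tag{9}
$$

where now $\theta=(\beta,\rho)$ and $\rho=\lambda_2/\lambda_1$. If there is no terminal event, we use (9) with $G(x)=E(\xi\mid X=x)$ and test functions $\varphi_0(x)e^{\alpha^\top x}$, and omit Step 2.

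*General illness–death model.* Let $U$ be independent of $X$. On $[0,\tau]$, let the hazard of $T$ given $(X,U)$ and that of $D$ given $(T,X,U)$ be

$$
\lambda(u,U)\,e^{\beta^\top X(u)}\qquad\text{and}\qquad \nu(u,T,U)\,e^{\gamma^\top X(u)}, \tag{10}
$$

with $\nu(u,T,U)=\nu_0(u,U)$ for $u\le T$. Times beyond $\tau$ are coded as $\infty$. We observe $X$, $D$ and an arbitrary record $R=r(T,D,U)$. This model allows the disease to cause death, and it allows selective and inaccurate autopsies.

Let $P_{a,g}$ be the law of $(R,D)$ when the two exponential factors in (10) are replaced by functions $a(u)$ and $g(u)$. For a path $x$, write $a_x=e^{\beta^\top x(\cdot)}$ and $g_x=e^{\gamma^\top x(\cdot)}$.

### 3.5 Model prediction

In the shared frailty model, true disease-free survival under an exposure $x\in K$ is

$$
P(T>t_m,D>t_m\mid X=x)=L(c_0),\qquad c_0=A_{t_m}(x)+B_{t_m}(x).
$$

Let $K'\subset K$ be a closed box with nonempty interior, and let $\hat c$ be the plug-in estimator of $c_0$. We estimate $L(c_0)$ by the proportion $\hat L$ of subjects with $\hat B_{Y_i}(X_i)>\hat c$ among those with $X_i\in K'$.

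## 4. Asymptotic Theory

True parameter values carry the subscript 0. Let $\mathcal S$ be the support of $X$ under the metric $\int_0^\infty e^{-u}|x(u)-x'(u)|\,du$. For $x\in\mathbb R^d$, let $x\oplus_tf$ be the path equal to $x$ on $[0,t]$ and to $f$ afterwards.

**Condition 1.** The functions $\Lambda$ and $V$ are absolutely continuous, strictly increasing, and map $[0,\infty)$ onto itself. The frailty has finite mean, and $X$ takes values in a fixed compact set.

**Condition 2.** $\gamma_0\ne0$.

**Condition 3** (at a time $t\in(0,s)$)**.** There are a set $\mathcal X\subset\mathbb R^d$ and continuations $f_0,f_1$ such that:

1. $x\oplus_tf_l\in\mathcal S$ for all $x\in\mathcal X$ and $l=0,1$;
2. $\mathcal X$ lies in no affine hyperplane and contains three collinear points with distinct values of $\beta_0^\top x$;
3. for some $x\in\mathcal X$, the laws of $(R,Z)$ under $x\oplus_tf_0$ and $x\oplus_tf_1$ differ.

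**Condition 4.** The exposure follows a step design, and on $K$ its law has a density $\pi$ bounded away from zero. For the chosen $\xi$, the function $G$ is not constant in $x^+$. The minimizations in Steps 2 and 3 are over compact sets containing the true values in their interiors.

**Condition 5.** In model (10), $\lambda$ and $\nu$ are bounded by an integrable function of $U$, and $\liminf_{y\downarrow0}y^{-1}E\int_0^y\nu_0(u,U)\,du>0$. The exposure is bounded, and its support on $[0,\tau]$ contains all step paths with values in some open ball $\mathcal X$.

Condition 1 defines the parameter space. Condition 2 allows the frailty distribution to be learned from mortality.

For a scalar exposure, Condition 3 requires only six paths. Its last part says that the later exposure has some influence on the record. This holds in the model of Deng, Zeng and Wang if $p+q\neq1$, a visit can occur in $(t,s]$, and $f_0,f_1$ are constants with different values of $\beta_0^\top f_l$. Its first part holds at every $t$ for a Markov exposure on a finite set $\mathcal X$ with positive transition rates.

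Condition 4 imposes no smoothness on $\pi$ or $r$. Condition 5 is used only in Theorem 4.

**Theorem 1.** *Under model (1)–(2) and Conditions 1–3, the law of the observed data determines $\beta$, $\gamma$, the law of $Z$, the function $V$ on $[0,\tau]$, and $\Lambda(t)$.*

*If $\beta_0^\top x$ takes infinitely many values on $\mathcal X$, it also determines the joint law of $R$ and $I(T\le t)$ given $D>s$ and $X=x\oplus_tf_l$, for $x\in\mathcal X$ and $l=0,1$.*

The second assertion recovers the sensitivity and specificity of a diagnosis made at $t$, among these survivors, without a gold standard.

The next theorem shows what cannot be recovered. Call $(\beta_*,\Lambda_*)$ *compatible* if, together with some $U_*$ and $r_*$, it reproduces the law of the observed data.

**Theorem 2.** *Assume model (1)–(2) and Condition 1.*

*(a) If $X$ is constant in time, then $(c\beta_0,\Lambda_*)$ is compatible for every $c\ge1$ and every $\Lambda_*$ satisfying Condition 1.*

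*(b) In a step design, $(\beta_0,\Lambda_*)$ is compatible for every $\Lambda_*$ that satisfies Condition 1 and agrees with $\Lambda_0$ at $t_1,\ldots,t_{J-1}$.*

*(c) If $X$ is scalar with values in $\{0,1\}$, then for every $0<\epsilon<\min(1,e^{\beta_0})$ the pair given by $e^{\beta_*}=(e^{\beta_0}-\epsilon)/(1-\epsilon)$ and $\Lambda_*=(1-\epsilon)\Lambda_0$ is compatible.*

Thus neither the change of exposure nor the third level can be dropped. In a step design satisfying the conditions of Theorem 1 at each change time, $\Lambda$ is identified at those times and at no other positive time.

**Theorem 3.** *Assume Conditions 1, 2 and 4.*

*(a) Under model (1)–(2), $(\hat\theta,\hat\gamma)$ is asymptotically linear, and $\sqrt n(\hat\theta-\theta_0,\hat\gamma-\gamma_0)$ has a centered normal limit.*

*(b) If also $B_{t_1}(x')<c_0<B_\tau(x')$ for all $x'\in K'$, then $\sqrt n\{\hat L-L(c_0)\}$ has a centered normal limit.*

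*(c) If $m\ge2$, the conclusion of (a) holds under separate frailties for the estimator based on (9). Without a terminal event it holds for $\hat\theta$, and Condition 2 is not needed.*

The limit laws can be estimated by subsampling (Politis and Romano, 1994).

For the last result, call a parameter of model (10) *informative* if $P_{a_x,g_x}\ne P_{a_{x'},g_x}$ for some step paths $x,x'$ with values in $\mathcal X$. This means that the exposure has some effect on the data through onset.

**Theorem 4.** *If two informative parameters of model (10) satisfy Condition 5 and give the same law of the observed data, then they have the same $\beta$ and the same $\gamma$.*

All proofs are in the Supplementary Material below.

## 5. Discussion

Under the stated exposure conditions, a model for diagnostic error is not needed to estimate hazard ratios or absolute risk. The theorems also separate the roles of the remaining assumptions. Variation of the exposure over time reveals differences between hazards. The log-linear form converts these into ratios, which is why three levels are needed. The shared frailty calibrates absolute risk against mortality, but Theorems 3(c) and 4 show that the hazard ratio does not depend on it.

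The approach has real costs. The exposure must be external, must act on the current hazard, and must not influence the diagnostic process directly. Randomized dosing sequences and environmental exposures are more plausible candidates than biomarkers that clinicians consult.

The information also comes from an interaction between earlier and later exposures, so large samples are needed. Consider (5) with six equal groups, baseline cumulative hazard $0.2$ in each of two periods, $e^\beta=2.5$, and one final diagnosis with $p=q=0.85$. The delta method gives a standard error of about $43/\sqrt n$ for $\hat\beta$. The method therefore suits registries better than cohorts of the size in Section 2.

Several questions remain. First, we do not claim efficiency, and the efficiency bound is unknown. Second, Theorem 3 assumes complete mortality follow-up and does not cover continuous baseline covariates. Third, Theorem 4 gives no rate of estimation.

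## 6. Significance Statement

Corrections for misdiagnosis usually borrow accuracy figures that may not apply to the cohort under study. We show that a sufficiently varied external exposure, which changes over time and affects diagnoses only through the disease, can take their place in proportional hazards models. When disease and death share a frailty, mortality data also make the true disease risk recoverable.

# Supplementary Material

We drop the subscript 0 where no confusion can arise, and mark a competing parameter with a star. We write $\mathbb P_n$ for the empirical measure and $\mathbb G_n=\sqrt n(\mathbb P_n-P)$.

## A. Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Write $\xi=\xi(T,U)$. Since $P(D>y\mid T,U,X)=e^{-ZB_y(X)}$, (3) follows.

The contribution of $\{T\le t\}$ to $G$ is

$$
\Phi(x^-,b)=E\Big\{e^{-Zb}\int_0^t\xi(u,U)\,Ze^{-ZA_u(x)}\,dA_u(x)\Big\},
$$

which involves only $x^-$. The contribution of $\{T>t\}$ is $E[e^{-Z\{A_t(x)+b\}}H]$, where

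$$
H=\int_t^\infty\xi(u,U)\,Ze^{-Z\{A_u(x)-A_t(x)\}}\,dA_u(x).
$$

This depends only on $(x^+,U)$ and is bounded by $\sup|\xi|$. ∎

**Proof of Theorem 1.** Suppose that two parameters give the same observed law, and rescale so that $EZ=EZ_*=1$.

A convergent sequence of paths has a subsequence converging almost everywhere. Along it, the densities of $T$ and $D$ given $U$ converge almost everywhere. By Scheffé's lemma, the law of $(T,D,U)$ is therefore continuous in the path in total variation. Hence the two conditional laws of the data agree at every path in $\mathcal S$.

*Step 1: mortality.* This step is the argument of Elbers and Ridder (1982). For $x\in\mathcal X$ and $y\le t$,

$$
L\{e^{\gamma^\top x}V(y)\}=L_*\{e^{\gamma_*^\top x}V_*(y)\}.
$$

Both $1-L(b)$ and $1-L_*(b)$ are asymptotic to $b$ at zero. Thus $V_*(y)/V(y)\to e^{(\gamma-\gamma_*)^\top x}$ as $y\downarrow0$, for every $x\in\mathcal X$. Since $\mathcal X$ lies in no hyperplane, $\gamma_*=\gamma$.

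Let $h=L_*^{-1}\circ L$. Then $h(b)/b\to1$ at zero, and $h\{e^{\gamma^\top x}V(y)\}=e^{\gamma^\top x}V_*(y)$. By Condition 2, there are $x,x'\in\mathcal X$ with $c=e^{\gamma^\top(x-x')}<1$. For small $b$ we obtain $h(cb)=ch(b)$, so

$$
h(b)=\lim_{k\to\infty}c^{-k}h(c^kb)=b.
$$

By analyticity $L_*=L$, and the frailty laws agree. It follows that $B_{*y}=B_y$ on $\mathcal S$ for $y\le\tau$, and so $V_*=V$ on $[0,\tau]$.

*Step 2: disease.* For a path in $\mathcal S$, (3) gives $G=G_*$ for $b\in[B_s,B_\tau]$. Both functions are analytic in $b>0$, so they agree for all $b>0$.

Put $\psi(c)=\Psi(c,f_1)-\Psi(c,f_0)$. By the last part of Condition 3 and uniqueness of Laplace transforms, we can choose an indicator $\xi$ for which $\psi\not\equiv0$. With $\lambda=\Lambda(t)$, (4) gives

$$
\psi(\lambda e^{\beta^\top x}+b)=\psi_*(\lambda_*e^{\beta_*^\top x}+b),\qquad x\in\mathcal X,\ b>0.
$$

Let $\delta(x)=\lambda_*e^{\beta_*^\top x}-\lambda e^{\beta^\top x}$. For $x,x'\in\mathcal X$ and all large $c$,

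$$
\psi_*\{c+\delta(x)\}=\psi(c)=\psi_*\{c+\delta(x')\}.
$$

If $\delta(x)\ne\delta(x')$, then $\psi_*$ is eventually periodic. It tends to zero because $Z_*>0$, so it is eventually zero. The analytic function $\psi$ then vanishes identically, a contradiction. Hence $\delta$ equals a constant $\delta_0$ on $\mathcal X$.

Write the three collinear points as $x+z_ke$, where $\beta^\top e\ne0$. The function

$$
z\mapsto\lambda e^{\beta^\top x}e^{z\beta^\top e}-\lambda_*e^{\beta_*^\top x}e^{z\beta_*^\top e}+\delta_0
$$

has three zeros. By Rolle's theorem, a nonzero combination of at most three real exponentials has at most two. The function therefore vanishes identically, which forces $\beta_*^\top e=\beta^\top e$ and $\delta_0=0$. Now $\log\lambda+\beta^\top x=\log\lambda_*+\beta_*^\top x$ on $\mathcal X$. Hence $\beta_*=\beta$ and $\lambda_*=\lambda$.

*Step 3: accuracy.* Let $\xi$ be any indicator. For a constant past $x$, the term $\Phi$ depends on $x$ only through $\vartheta=e^{\beta^\top x}$. For fixed $b>0$, the equality

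$$
\Phi(\vartheta,b)+\Psi(\lambda\vartheta+b,f_l)=\Phi_*(\vartheta,b)+\Psi_*(\lambda\vartheta+b,f_l)
$$

holds on a set of $\vartheta$ with a positive accumulation point. By Lemma S1, it holds for all $\vartheta>0$.

As $\vartheta\downarrow0$, the probability of $\{T\le t\}$ tends to zero, and so do $\Phi$ and $\Phi_*$. Thus $\Psi(\cdot,f_l)=\Psi_*(\cdot,f_l)$. This determines

$$
E\{\xi I(T>t,D>s)\mid X=x\oplus_tf_l\}=\Psi(A_t+B_s,f_l).
$$

The corresponding expectation on $\{T\le t\}$ follows by subtraction. ∎

## B. Proof of Theorem 2

In each case we keep $Z$, $\gamma$ and $V$, and generate $T_*$ from the starred model. We construct a function $T$ of $(T_*,U_*)$ such that $(T,D,U,X)$ has its original law. Setting $r_*(T_*,U_*)=r(T,U)$ then proves compatibility.

(a) We use a positive stable variable, as in Hougaard (1986). Let $W$ be independent of $(U,X)$ with $Ee^{-uW}=\exp(-u^{1/c})$, and put $U_*=(U,W)$. Define $T$ by

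$$
Z\Lambda(T)=\{Z\Lambda_*(T_*)/W\}^{1/c}.
$$

The variable $E_*=Z\Lambda_*(T_*)e^{c\beta^\top X}$ is unit exponential and independent of $(U_*,X,D)$. Hence $Z\Lambda(T)e^{\beta^\top X}=(E_*/W)^{1/c}$ is independent of $(U,X,D)$. Its survival function is $Ee^{-Wv^c}=e^{-v}$, as required.

(b) Take $U_*=U$ and $T=\Lambda^{-1}\{\Lambda_*(T_*)\}$. This time change maps every period onto itself, so $A_T(X)=A_{*T_*}(X)$.

(c) Adjoin to $U$ a time $T'$ with cumulative hazard $\epsilon Z\Lambda$ given $U$, and take $T=T_*\wedge T'$. For $x\in\{0,1\}$ we have $(1-\epsilon)e^{\beta_*x}+\epsilon=e^{\beta x}$, so $T$ has the original hazard. ∎

## C. Proof of Theorem 3

*Step 1: mortality.* By (7), $N$ has the form in Lemma S4, with

$$
\chi(x;v,\gamma)=ve^{\gamma^\top(x_2-x_1)},\qquad\Gamma=\nabla_1S_\tau=\gamma_0e^{\gamma_0^\top x_1}L'\{B_\tau(x)\}\neq0.
$$

The conditions on $\chi$ hold because $v_2(\tau)>0$. Lemma S3 applies to $\hat N$ and its parameter derivatives. Lemma S4 then shows that $\hat\gamma$ is asymptotically linear, with a bounded influence function.

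Integration by parts gives

$$
Q\{e_j(X;\gamma_0)I(D>y)\}=-|\gamma_0|^2v_j(y)\int\varphi_0(x)L'\{B_y(x)\}\,dx.
$$

For $j=1$ this is bounded away from zero on $[t_1,\tau]$. On $[t_1,\tau]\times K$, $B_y(x)$ is bounded away from zero, so each $x$-derivative of $S_y$ is bounded. Apply Lemma S3, expand in $\hat\gamma-\gamma_0$, and linearize the ratio defining $\hat v_j$. Uniformly on $[t_1,\tau]\times K$, we obtain

$$
\zeta_n(y,x):=\sqrt n\{\hat B_y(x)-B_y(x)\}=\mathbb G_n\ell_{y,x}+o_p(1), \tag{S1}
$$

where $\{\ell_{y,x}\}$ is a bounded Donsker class.

This class is $L_2$-continuous in $(y,x)$ because $D$ has a continuous distribution. Hence $\zeta_n$ converges weakly to a process with continuous paths. In particular:

**(T)** For every $\epsilon>0$ there are finitely many continuous functions such that, for large $n$, with probability at least $1-\epsilon$, $\zeta_n$ is uniformly within $\epsilon$ of one of them.

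*Step 2: expansion of $\hat M$.* The test function $\varphi$ depends on $B$ only through the finite vector $\eta=(\gamma,v_j(s),v_j(\tau):j\le J)$. Display this dependence, and set

$$
F_{\theta,\alpha,\eta}(x,c)=\int_0^ck_{\theta,\alpha,\eta}(x,b)\,db,\qquad f_{\theta,\alpha,\eta}(O)=\xi^\circ F_{\theta,\alpha,\eta}\{X,B_Y(X)\}.
$$

For $\eta$ in a small closed ball around $\eta_0$, the function $F$ is smooth in all its arguments. For such $\eta$, the support of $\varphi$ lies in the true region $\{B_s(x)<b<B_\tau(x)\}$. By (3),

$$
E(f_{\theta,\alpha,\eta}\mid X=x)=\int k_{\theta,\alpha,\eta}(x,b)G(x,b)\,db .
$$

These conditional means are bounded in $\mathcal H$ by Lemma S1, so Lemma S3 applies. By (6), $Qf_{\theta_0,\alpha,\eta}=0$ for every $\eta$ in the ball.

We have $\hat M(\theta;\alpha)=\hat Q[\xi^\circ F_{\theta,\alpha,\hat\eta}\{X,\hat B_Y(X)\}]$, and $\mathbb P_n|\hat w|=O_p(1)$ by Lemma S2. Therefore (S1) and Lemma S3 show that $\hat M$ and its $\theta$-derivative converge uniformly to those of $M$. Taylor expansion gives, uniformly in $\alpha$,

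$$
\sqrt n\,\hat M(\theta_0;\alpha)=\sqrt n\,\hat Qf_{\theta_0,\alpha,\hat\eta}+\hat Q\{h_\alpha\,\zeta_n(Y,X)\}+o_p(1),
$$

where $h_\alpha=\xi^\circ k_{\theta_0,\alpha,\eta_0}\{X,B_Y(X)\}$.

Let $\omega=I_K/\pi$ and $f_\alpha=f_{\theta_0,\alpha,\eta_0}$. By Lemma S3 and asymptotic equicontinuity, the first term equals

$$
\mathbb G_n[\omega\{f_\alpha-E(f_\alpha\mid X)\}]+o_p(1).
$$

For the second term, Lemma S2 and the law of large numbers give $\hat Qf\to_p Qf$ for each fixed bounded $f$. By (T) and the Lipschitz dependence of $h_\alpha$ on $\alpha$, we may replace $\hat Q$ by $Q$, with $\zeta_n$ held fixed in the integration. By (S1) and Fubini's theorem, the second term is then $\mathbb G_n\tilde\ell_\alpha+o_p(1)$, where $\tilde\ell_\alpha(o)=Q\{h_\alpha\,\ell_{Y,X}(o)\}$.

Thus $\sqrt n\,\hat M(\theta_0;\cdot)$ is asymptotically linear, uniformly in $\alpha$, with a bounded influence function.

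*Step 3: nondegeneracy.* By (6), $M$ has the form in Lemma S4, with

$$
\chi=(\lambda_je^{\beta^\top x_j}\beta)_{j\le m},\qquad \Gamma=\partial_b\nabla_+^\top G.
$$

Suppose $\Gamma\equiv0$. Then the difference of $G$ between any two futures is constant in $b$. It tends to zero as $b\to\infty$, so it vanishes, contradicting Condition 4. That condition also implies $\beta_0\ne0$.

If $\chi(\cdot;\theta)=\chi(\cdot;\theta_0)$ on an open set, then $e^{(\beta-\beta_0)^\top x_j}$ is constant there, and so $\theta=\theta_0$. The derivative of the $j$th block in a direction $(\dot\beta,\dot\lambda)$ is

$$
e^{\beta_0^\top x_j}\{\dot\lambda_j\beta_0+\lambda_{0j}\dot\beta+\lambda_{0j}(\dot\beta^\top x_j)\beta_0\}.
$$

If this vanishes on an open set, the term linear in $x_j$ gives $\dot\beta=0$, and then $\dot\lambda_j=0$. Lemma S4 and the central limit theorem now prove (a).

*Step 4: absolute risk.* For $x'\in K'$, let $y(x')\in(t_1,\tau)$ solve $B_y(x')=c_0$. For $c$ near $c_0$, we have $P\{B_Y(X)>c\mid X=x'\}=L(c)$.

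For a function $z(y,x)$, put

$$
I_z=I\{B_Y(X)+n^{-1/2}z(Y,X)>c_0\}.
$$

Let $z$ be fixed and continuous. On $\{I_z\ne I_0,\ X\in K'\}$, the difference $Y-y(X)$ tends to zero uniformly. Hence, uniformly on $K'$,

$$
E(I_z-I_0\mid X)=-n^{-1/2}L'(c_0)\,z\{y(X),X\}+o(n^{-1/2}).
$$

The variance of $I_{K'}(X)(I_z-I_0)$ is $O(n^{-1/2})$. Chebyshev's inequality gives

$$
\sqrt n\,\mathbb P_n\{I_{K'}(I_z-I_0)\}=-L'(c_0)\int_{K'}z\{y(x'),x'\}\pi(x')\,dx'+o_p(1).
$$

The left side is monotone in $z$, and the integral is continuous in the uniform norm. Property (T) also holds for $z_n=\zeta_n-\sqrt n(\hat c-c_0)$. Bracketing $z_n$ by finitely many continuous functions therefore extends the expansion to $z=z_n$.

Finally, $\hat L=\mathbb P_n(I_{K'}I_{z_n})/\mathbb P_nI_{K'}$, and $z_n$ is asymptotically linear. This proves (b).

*Step 5: separate frailties.* Steps 1 and 2 use only (3), (7), the smoothness of $G$ and the equation $\mathcal D_{\theta_0}G=0$. They therefore apply to (9). In Step 3, take $\chi=\rho e^{\beta^\top(x_2-x_1)}$ and $\Gamma=\nabla_1\nabla_+^\top G$.

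If $\Gamma\equiv0$, then for any two futures the contrast

$$
E\big[e^{-ZA_t(x)-Z'b}\{H(f_1,U)-H(f_0,U)\}\big]
$$

is constant in $x_1\in\mathbb R^d$. Letting $\beta_0^\top x_1\to\infty$ shows that it is zero, contradicting Condition 4.

Without a terminal event, the same argument applies with $b=0$. In that case Lemma S3 gives the expansion of $\hat M$ directly. This proves (c). ∎

## D. Proof of Theorem 4

As in Section A, the two conditional laws agree at every step path with values in $\mathcal X$.

*Step 1: the death coefficient.* Let $\bar Z$ be the integrable bound in Condition 5. For a constant path $x$,

$$
P(D\le y\mid X=x)=e^{\gamma^\top x}E\int_0^y\nu_0(u,U)\,du+o(y).
$$

Indeed, both the contribution of $\{T\le y\}$ and the error from linearizing the exponential are at most $CyE\{\bar Z\min(1,Cy\bar Z)\}=o(y)$. Taking ratios at two values of $x$ and letting $y\downarrow0$ gives $\gamma_*=\gamma$.

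*Step 2: mixtures of exposures.* We use the rapid switching device of relaxed control theory (Warga, 1972). A *mixed path* $\mu$ is a step function $u\mapsto\mu_u$ whose values are probability measures on a finite subset of $\mathcal X$. Put $a_\mu(u)=\int e^{\beta^\top x}d\mu_u(x)$, and define $g_\mu$ and $a_{*\mu}$ in the same way.

Divide time into ever shorter intervals, and within each visit the support points in the proportions $\mu_u$. This gives ordinary step paths whose factors $a_k$, $a_{*k}$ and $g_k$ converge weak-* in $L_\infty[0,\tau]$ to $a_\mu$, $a_{*\mu}$ and $g_\mu$.

Given $U$, the density of $(T,D)$ at $(u,y)\in[0,\tau]^2$ is $a_k(u)g_k(y)$ times

$$
\lambda(u,U)\nu(y,u,U)\exp\Big\{-\int_0^u\lambda(v,U)a_k(v)\,dv-\int_0^y\nu(v,u,U)g_k(v)\,dv\Big\}.
$$

This factor converges boundedly and pointwise, while $a_k(u)g_k(y)$ converges weak-* on $[0,\tau]^2$. The parts of the law where $T$ or $D$ is infinite are handled identically, with the corresponding hazard factor omitted. So the probability of every event converges given $U$, and unconditionally by dominated convergence. Therefore

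$$
P_{a_\mu,g_\mu}=P^*_{a_{*\mu},g_\mu}\qquad\text{for every mixed path }\mu. \tag{S2}
$$

*Step 3: the disease coefficient.* Suppose $\beta\ne\beta_*$. At least one of them differs from $\gamma$, and by symmetry we may assume $\beta\ne\gamma$. Informativeness gives $\beta\ne0$.

On $\mathcal X$, the function $e^{\beta^\top x}$ is thus outside the span of $1$, $e^{\gamma^\top x}$ and $e^{\beta_*^\top x}$. Hence some finitely supported signed measure $\sigma$ annihilates these three functions and has $\int e^{\beta^\top x}d\sigma=1$. Let $\bar\sigma$ be the uniform distribution on its support.

Take any step paths $x,x'$ with values in $\mathcal X$. For $0<\epsilon<1$, put

$$
\mu_u=(1-\epsilon)\delta_{x(u)}+\epsilon\bar\sigma,\qquad h=a_{x'}-a_\mu.
$$

For small $|z|$, $\mu_u+zh(u)\sigma$ is a mixed path. Its factors $a_*$ and $g$ are those of $\mu$, and its factor $a$ is $a_\mu+zh$. By (S2), $P_{a_\mu+zh,g_\mu}$ is constant for $z$ near zero.

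By Lemma S1, the probability of each event is analytic in $z$ on a neighborhood of $[0,1]$. Hence $P_{a_\mu,g_\mu}=P_{a_{x'},g_\mu}$. Letting $\epsilon\downarrow0$ gives $P_{a_x,g_x}=P_{a_{x'},g_x}$ for all $x,x'$, which contradicts informativeness. ∎

## E. Useful Lemmas

**Lemma S1.** *Suppose that, given $U$, $T$ has cumulative hazard $\int_0^ua_z\,d\Lambda_U$ with $\Lambda_U$ continuous. Let $a_z(u)$ and $h_z(u,U)$ be holomorphic in $z$. Suppose that, locally in $z$, they are uniformly bounded and $\operatorname{Re}a_z\ge c>0$. Then $Eh_z(T,U)$ extends holomorphically in $z$. In particular, in a step design, $G$ is real analytic on $\mathbb R^{dJ}\times(0,\infty)$, and so is $G(\cdot,0)$ on $\mathbb R^{dJ}$.*

**Proof.** The density $a_z(u)\exp(-\int_0^ua_z\,d\Lambda_U)$ is holomorphic in $z$. It is dominated by $Ce^{-c\Lambda_U(u)}$, whose $d\Lambda_U$-integral is at most $C/c$. Any mass at infinity is holomorphic and has modulus at most one. Dominated convergence proves the claim. ∎

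**Lemma S2.** *Under Condition 4, with $\omega=I_K/\pi$,*

$$
\mathbb P_n(\hat w-\omega)^2+n\,\mathcal I(\hat w)^2=o_p(1).
$$

Closely related results appear in Hirshberg, Maleki and Zubizarreta (2019). We prove the version needed here.

**Proof.** Let $\kappa_x\in\mathcal H$ represent evaluation at $x$. By Sobolev embedding, $x\mapsto\kappa_x$ is uniformly continuous. Also $\mathcal I(w)=\|\mathbb P_nw\kappa_X-\int_K\kappa_x\,dx\|_{\mathcal H}$.

Partition $K$ into finitely many boxes $K_l$ on which $\kappa$ varies by at most $\epsilon$, and let $\bar\kappa_l$ be its average over $K_l$. For $X_i\in K_l$, set $\tilde w_i=c_l\omega(X_i)$, where $c_l=|K_l|/\mathbb P_n(\omega I_{K_l})\to_p1$. Then

$$
\mathbb P_n\tilde w\kappa_X-\int_K\kappa_x\,dx=\sum_lc_l\,\mathbb P_n\{\omega I_{K_l}(\kappa_X-\bar\kappa_l)\}.
$$

Each average on the right has mean zero, so replacing $c_l$ by one changes the sum by $o_p(n^{-1/2})$. The resulting sum has expected squared norm at most $\epsilon^2E\omega^2/n$. Moreover, $\mathbb P_n\tilde w^2\to_pE\omega^2$. Since $\mathcal J(\hat w)\le\mathcal J(\tilde w)$ and $\epsilon$ is arbitrary, Markov's inequality gives

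$$
\mathcal J(\hat w)\le E\omega^2+o_p(1).
$$

It follows that $\mathbb P_n\hat w^2=O_p(1)$ and $\mathbb P_n\hat wh\to_pE\omega h$ for each $h\in\mathcal H$. Since $\mathcal H$ is dense in $L_2(K,\pi)$, the Cauchy–Schwarz inequality extends this convergence to $h=\omega$. Finally,

$$
\mathbb P_n(\hat w-\omega)^2+n\mathcal I(\hat w)^2=\mathcal J(\hat w)-2\mathbb P_n\hat w\omega+\mathbb P_n\omega^2\le o_p(1).\qquad∎
$$

**Lemma S3.** *Let $\mathcal F$ be a uniformly bounded class of the form $\{f_\vartheta\}$ or $\{f_\vartheta I(D>y)\}$, where $f_\vartheta$ is uniformly Lipschitz in $\vartheta$ over a compact Euclidean set. Suppose that the functions $m_f(x)=E(f\mid X=x)$ are bounded in $\mathcal H$. Then $\{\omega(f-m_f)\}$ is Donsker and, uniformly over $\mathcal F$,*

$$
\sqrt n(\hat Qf-Qf)=\mathbb G_n\{\omega(f-m_f)\}+o_p(1).
$$

**Proof.** Write

$$
\hat Qf-Qf=\mathbb P_n\omega(f-m_f)+\mathbb P_n(\hat w-\omega)(f-m_f)+\Big(\mathbb P_n\hat wm_f-\int_Km_f\Big).
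$$

The last term is uniformly $o_p(n^{-1/2})$ by Lemma S2.

For the middle term, condition on $X_1,\ldots,X_n$. The numbers $d_i=\hat w_i-\omega(X_i)$ are then fixed, and the summands are independent and centered. The $L_2$ covering numbers of $\mathcal F$ are polynomial, uniformly over probability measures. In particular, this holds for the measure with masses proportional to $d_i^2$.

Symmetrization and the sub-Gaussian entropy bound (van der Vaart and Wellner, 1996, Lemma 2.3.6 and Corollary 2.2.8) bound the conditional mean of the supremum by $Cn^{-1}(\sum_id_i^2)^{1/2}$. This is $o_p(n^{-1/2})$ by Lemma S2.

The same covering bound makes $\{\omega f\}$ Donsker. The class $\{\omega m_f\}$ is Donsker by the central limit theorem for the bounded $\mathcal H$-valued variable $\omega\kappa_X$. ∎

**Lemma S4.** *Let $\varphi\ge0$ be nonzero, smooth and compactly supported. Let $\Gamma\not\equiv0$ be real analytic on a connected open set containing its support. Consider*

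$$
M(\theta;\alpha)=\int\varphi(z)e^{\alpha^\top z}\{\chi(z;\theta_0)-\chi(z;\theta)\}\otimes\Gamma(z)\,dz
$$

*as an element of $L_2(|\alpha|\le1)$, where $\chi$ is smooth and $\theta_0$ is interior to a compact parameter set. Suppose that, on every nonempty open set of $z$, $\chi(\cdot;\theta)=\chi(\cdot;\theta_0)$ only if $\theta=\theta_0$, and the $\theta$-derivative of $\chi$ at $\theta_0$ is injective.*

*If $\hat M$ and its $\theta$-derivative converge uniformly in probability to those of $M$, and $\|\hat M(\theta_0)\|=O_p(n^{-1/2})$, then any minimizer $\hat\theta$ of $\|\hat M(\theta)\|$ satisfies*

$$
\hat\theta-\theta_0=-\langle\dot M,\dot M\rangle^{-1}\langle\dot M,\hat M(\theta_0)\rangle+o_p(n^{-1/2}),
$$

*where $\dot M$ is the derivative of $M$ at $\theta_0$.*

**Proof.** If $M(\theta)=0$, uniqueness of Laplace transforms shows that the integrand vanishes. By analyticity, $\Gamma\ne0$ on a nonempty open subset of $\{\varphi>0\}$. Hence $\theta=\theta_0$. The same argument shows that $\dot M$ is injective, so the Gram matrix $\langle\dot M,\dot M\rangle$ is nonsingular.

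Uniform convergence and compactness give $\hat\theta\to_p\theta_0$. With probability tending to one, $\hat\theta$ is interior and $\langle\partial_\theta\hat M(\hat\theta),\hat M(\hat\theta)\rangle=0$. Substituting

$$
\partial_\theta\hat M(\hat\theta)=\dot M+o_p(1),\qquad \hat M(\hat\theta)=\hat M(\theta_0)+\{\dot M+o_p(1)\}(\hat\theta-\theta_0)
$$

gives the expansion. ∎
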